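\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lm}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{Gaussian field on the symmetric group: optimal designs and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian processes with covariance $\theta_2\exp(-\theta_1d)$ are a standard model for functions on the symmetric group $S_N$. Their parameters can be estimated at rate $n^{-1/2}$ from $n$ noisy observations placed along a path. We determine how far this rate can be improved by choosing the observation points. When $N\geq C\ln n$, the minimax rate for $\theta_1$ over all fixed designs is exactly $n^{-1/2}(\ln n)^{-1/4}$. Maximum likelihood attains it on a union of linear codes. The lower bound comes from two inequalities on the Fisher information, which also hold for the squared exponential kernel in every dimension. Two-stage designs reach the faster rate $(n\ln n)^{-1/2}$, which is optimal among all sequential designs when $N$ is of order $\ln n$.
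\end{abstract}

\section{Introduction}\label{s:intro}

Many experiments have an ordering as their input. The yield of a reaction may depend on the order in which $N$ components are added, and the cost of a schedule depends on the order in which $N$ jobs are run. The response is then a function on the symmetric group $S_N$, and only a small part of its $N!$ values can be measured. Kriging predicts the other values by modelling the response as a Gaussian process. The usual covariance is $\theta_2\exp(-\theta_1d)$, where $d$ is a distance between permutations \cite{JV,Mania,BBGL}, and the measurements carry a noise of variance $\theta_3$. The scale parameter $\theta_1$ decides how far the influence of a measurement extends. It has to be learned from the data.
\vskip .1in

Bachoc, Broto, Gamboa and Loubes \cite{BBGL} studied this estimation problem for the Kendall, Hamming and Spearman footrule distances. They consider observation points such that, for some $\beta,c>0$,
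\begin{equation}\label{eq:cond}
d(\sigma_i,\sigma_j)\geq|i-j|^\beta\qquad\text{and}\qquad d(\sigma_i,\sigma_{i+1})\leq c .
\end{equation}
They prove that the Fisher information is then of order $n$, and that the maximum likelihood estimator is asymptotically normal with rate $n^{-1/2}$. They ask what happens for designs which do not satisfy \eqref{eq:cond}. Such designs can have a very different geometry: \eqref{eq:cond} describes a path, whereas $S_N$ contains cubes of dimension $\lfloor N/2\rfloor$.
\vskip .1in

The rate $n^{-1/2}$ is also the classical one under increasing-domain asymptotics in Euclidean space \cite{MM}, where the effect of the design on the asymptotic variance is analysed in \cite{B14}. Designs for covariance estimation are optimized numerically in \cite{ZS,Zim,ZCG}, and space-filling designs for the Mallows kernel on $S_N$ are constructed in \cite{Shao}. The closest minimax result that we know is due to Qaqish, Banerjee and Li \cite{QBL}. They treat the squared exponential kernel with noise on a bounded domain of fixed dimension $D$, and show that the optimal rate for the scale parameter is $(\ln n/\ln\ln n)^{-(D+2)/2}$. Their constants depend on the domain and on $D$. We are not aware of a sharp lower bound without such a dependence, nor of a design on which this parameter is estimated faster than $n^{-1/2}$ in the presence of noise.
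\vskip .1in

We make three contributions. First, we show that the Fisher information on $\theta_1$ of an arbitrary design is $O(n\ln n)$ at each value of $\theta_1$, and $O(n\sqrt{\ln n})$ on average over $\theta_1$. Second, we construct designs which attain these two bounds. It follows that $n^{-1/2}$ is not the optimal rate for $\theta_1$. The optimal rate for fixed designs is
\[
n^{-1/2}(\ln n)^{-1/4},
\]
and maximum likelihood achieves it with all three parameters unknown. Third, we show that choosing the design in two stages improves the rate to $(n\ln n)^{-1/2}$. Further stages do not improve it when $N$ is of order $\ln n$.
\vskip .1in

Section \ref{s:fisher} presents the model and the two information inequalities. Section \ref{s:fixed} gives the optimal rates for fixed designs and describes the construction. Sequential designs are the subject of Section \ref{s:seq}, and Section \ref{s:conclu} lists some open questions. All proofs are in the appendix.

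\section{Fisher information for rankings}\label{s:fisher}

Throughout, $d$ is one of the distances
\begin{gather*}
d_\tau(\sigma,\sigma')=\sum_{i<j}\ind_{(\sigma(i)-\sigma(j))(\sigma'(i)-\sigma'(j))<0},\\
d_H(\sigma,\sigma')=\sum_i\ind_{\sigma(i)\neq\sigma'(i)},\qquad
d_S(\sigma,\sigma')=\sum_i|\sigma(i)-\sigma'(i)| .
\end{gather*}
Each of them counts the features on which two permutations disagree:
\begin{equation}\label{eq:features}
d(\sigma,\sigma')=\sum_{f}\ind_{f(\sigma)\neq f(\sigma')} .
\end{equation}
The features $f(\sigma)$ are the $\ind_{\sigma(i)<\sigma(j)}$ with $i<j$ for $d_\tau$, the $\sigma(i)$ for $d_H$, and the $\ind_{\sigma(i)\leq j}$ for $d_S$. Encoding the values of each feature by orthogonal vectors of norm $2^{-1/2}$ shows that $d$ is a squared Euclidean distance (see also \cite[Lemma 1]{BBGL}).

The model is that of \cite{BBGL}. Let $Y$ be a centered Gaussian process on $S_N$ with covariance $\theta_2e^{-\theta_1d}$. Given a design $\Sigma=(\sigma_1,\dots,\sigma_n)$, in which repetitions are allowed, one observes
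\[
y_i=Y(\sigma_i)+\varepsilon_i,\qquad i=1,\dots,n .
\]
The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\theta_3)$ and independent of $Y$. The covariance matrix of $y$ and the Fisher information matrix are
\[
R_\theta=\big(\theta_2e^{-\theta_1d(\sigma_i,\sigma_j)}+\theta_3\ind_{i=j}\big)_{i,j},\qquad
\I_{jl}(\theta)=\frac12\Tr\Big(R_\theta^{-1}\frac{\partial R_\theta}{\partial\theta_j}R_\theta^{-1}\frac{\partial R_\theta}{\partial\theta_l}\Big).
\]
For $j=2,3$ we have $0\leq\theta_j\,\partial R_\theta/\partial\theta_j\leq R_\theta$ in the order of symmetric matrices, so that
\begin{equation}\label{eq:easy}
\I_{jj}(\theta)\leq\frac{n}{2\theta_j^2},\qquad j=2,3 .
\end{equation}
This argument does not apply to $\theta_1$, and bounding the entries of $\partial R_\theta/\partial\theta_1$ one by one only gives $\I_{11}=O(n^2)$. The next theorem gives the correct orders.

\begin{thrm}\label{t:fisher}
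Assume only that $d(\sigma_i,\sigma_j)=\|x_i-x_j\|^2$ for some points $x_1,\dots,x_n$ of a Euclidean space. Let $\theta_2,\theta_3>0$ and $\nu=n\theta_2/\theta_3$. Then, for all $a>0$,
\begin{align}
\I_{11}(a,\theta_2,\theta_3)&\leq\frac{\nu\ln(1+\nu)}{2a^2},\label{eq:point}\\
\int_a^\infty\I_{11}(t,\theta_2,\theta_3)\,dt&\leq\frac{16\,\nu\sqrt{\ln(1+\nu)}}{a}.\label{eq:int}
\end{align}
\end{thrm}

Neither $N$ nor the dimension of the Euclidean space appears in these bounds. By \eqref{eq:int}, a given design can have information of order $n\ln n$ only on a set of values of $\theta_1\geq a$ of measure $O((\ln n)^{-1/2})$.

\begin{rmk}
The proof regards the kernel matrix as the solution of a heat equation with time $\theta_1$. It uses the Kubo--Mori quadratic form and its joint convexity \cite{Petz,LR}, together with a matrix de Bruijn identity as in \cite{KS}. For \eqref{eq:int}, we add a concave function of the kernel matrix to the weight of this form, in order to create an extra dissipation term. This device comes from Bellman function proofs of the Carleson embedding theorem, see \cite{CT} for matrix weights. We prove all the facts that we need from these sources.
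\end{rmk}

\section{Fixed designs on the symmetric group}\label{s:fixed}

\subsection{Minimax risk}

Let $\Theta=\prod_{j=1}^3[\theta_{j,\min},\theta_{j,\max}]$ with $0<\theta_{j,\min}<\theta_{j,\max}<\infty$. From now on, $c$ and $C$ are positive constants which depend only on $\Theta$ and may change from line to line. The maximum likelihood estimator is
\[
\widehat\theta\in\arg\min_{\theta\in\Theta}\LL(\theta),\qquad \LL(\theta)=\ln\det R_\theta+y^TR_\theta^{-1}y .
\]
The best design depends on what is known beforehand about $\theta_1$. We describe this knowledge by a closed interval $J\subset[\theta_{1,\min},\theta_{1,\max}]$ of length $|J|$, and we set
\[
\Theta_J=\{\theta\in\Theta:\theta_1\in J\},\qquad
v_n(J)=\frac1{n\ln n}+\frac{|J|}{n\sqrt{\ln n}} .
\]
The minimax risk for the $j$-th parameter is
\[
\mathcal R_j(n,N,J)=\inf_{\Sigma\in(S_N)^n}\ \inf_{T}\ \sup_{\theta\in\Theta_J}\E_\theta(T-\theta_j)^2,
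\]
where $T$ ranges over all measurable functions of $y$.

\subsection{Asymptotic results}

We begin with the lower bound.

\begin{thrm}\label{t:lower}
For all $N$, all $n\geq2$ and all $J$ with $|J|\geq(n\ln n)^{-1/2}$,
\[
\mathcal R_1(n,N,J)\geq c\,v_n(J),\qquad \mathcal R_j(n,N,J)\geq\frac cn\quad(j=2,3).
\]
Each bound remains true if the other two parameters are known, and if the design is drawn at random independently of $(Y,\varepsilon)$.
\end{thrm}

The restriction on $|J|$ is natural, since a constant estimator has risk at most $|J|^2$. The three lower bounds are attained by a single design.

\begin{thrm}\label{t:upper}
There is a constant $C_0$, depending only on $\Theta$, with the following property. For all $n\geq C_0$, $N\geq C_0\ln n$ and $J$, there is a design of $n$ distinct permutations such that, for all $\theta\in\Theta_J$, we have $\I_{11}(\theta)\geq c/v_n(J)$ and
\[
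\E_\theta(\widehat\theta_1-\theta_1)^2\leq C\,v_n(J),\qquad
\E_\theta\|\widehat\theta-\theta\|^2\leq\frac Cn .
\]
\end{thrm}

Taking for $J$ a single point shows that the order of \eqref{eq:point} is sharp. Taking the whole interval shows that the order of \eqref{eq:int} is sharp, and gives our main result.

\begin{corol}\label{c:main}
For $n\geq C_0$ and $N\geq C_0\ln n$,
\[
\frac{c}{n\sqrt{\ln n}}\ \leq\ \inf_{\Sigma\in(S_N)^n}\inf_T\ \sup_{\theta\in\Theta}\E_\theta(T-\theta_1)^2\ \leq\ \frac{C}{n\sqrt{\ln n}} .
\]
\end{corol}

Thus the rate in \cite[Theorem 2]{BBGL} is optimal for $\theta_2$ and $\theta_3$. For $\theta_1$ it can be improved by a factor $(\ln n)^{1/4}$, and by no more. Note also that \eqref{eq:cond} forces $N$ to grow at least like a power of $n$, whereas a logarithmic $N$ suffices here.

\begin{rmk}
Theorem \ref{t:lower} only uses that $d$ is a squared Euclidean distance. It therefore also holds for the dissimilarity $d_{\rm partial}$ on partial rankings of \cite[Section 4]{BBGL}, and for the kernel $\theta_2\exp(-\theta_1\|x-x'\|^2)$ on $\R^D$, uniformly in $D$. Theorem \ref{t:upper} only uses a discrete cube of dimension $O(\ln n)$. Hence Corollary \ref{c:main} holds for the squared exponential kernel on $[0,1]^D$ and on $\R^D$ whenever $D\geq C_0\ln n$.
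\end{rmk}

\subsection{Designs from linear codes}\label{s:codes}

For $2M\leq N$, we identify $x\in\F^M$ with the product of the transpositions $(2i-1\;\;2i)$ over the indices $i$ such that $x_i=1$. Write $|x|$ for the number of such indices. Then $d(x,x')=\kappa|x+x'|$, with $\kappa=1$ for $d_\tau$ and $\kappa=2$ for $d_H$ and $d_S$. Set
\[
q=e^{-\kappa\theta_1},\qquad p=\frac{1-q}2,\qquad \mu_p(e)=p^{|e|}(1-p)^{M-|e|}\quad(e\in\F^M).
\]
On the cube, the correlation function is
\begin{equation}\label{eq:walsh}
q^{|x+x'|}=\sum_{e\in\F^M}\mu_p(e)(-1)^{e\cdot x}(-1)^{e\cdot x'} .
\end{equation}

The idea of the construction is as follows. Observe the field on a linear code of length $m$ with $2^k$ words, where $2^k$ is a constant multiple of the number of frequencies $e$ with $|e|\leq w$. At least half of the Walsh coefficients of the data receive none of these frequencies. The higher frequencies are spread almost evenly over all coefficients, and act as an additional noise of variance close to
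\[
\theta_2\,\PP\big(\mathrm{Binomial}(m,p)>w\big).
\]
This probability has slope of order $\sqrt m$ in a window of width $m^{-1/2}$ around $p=w/m$. In that window, each observation carries information of order $m$, and $m$ is of order $\ln n$. About $1+|J|\sqrt{\ln n}$ codes are needed to cover $J$, which explains the form of $v_n(J)$. A last group of points identifies $\theta_2$ and $\theta_3$.

\begin{rmk}
That high frequencies act as an additional ridge is known in high-dimensional kernel regression \cite{EK,GMMM}. Our second moment computation for random codes is the one behind the leftover hash lemma \cite{ILL} and the smoothing of codes \cite{DDRT}. Here these facts are used inside the critical window, where the additional noise is most sensitive to $\theta_1$.
\end{rmk}

\section{Sequential designs}\label{s:seq}

In a sequential design, $\sigma_i$ is a measurable function of $y_1,\dots,y_{i-1}$ and possibly of an independent random seed. All observations concern the same realization of $Y$. The Expected Improvement strategy used in \cite[Section 3.4]{BBGL} is of this type. The vector $y$ is in general not Gaussian, so Theorem \ref{t:fisher} does not apply. We have the following substitute.

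\begin{prop}\label{p:seq}
For any sequential design of $n$ points in $S_N$, the Fisher information on $\theta_1$ is at most
\[
\frac{2\theta_2\,e^{-\theta_1}}{\theta_3(1-e^{-\theta_1})^3}\;nN .
\]
\end{prop}

Let $\mathcal R^{\rm seq}(n,N)$ be the infimum of $\sup_{\theta\in\Theta}\E_\theta(T-\theta_1)^2$ over all sequential designs and all estimators $T$.

\begin{thrm}\label{t:seq}
For $n\geq C$ and $N\geq C_0\ln n$,
\[
\frac c{nN}\leq\mathcal R^{\rm seq}(n,N)\leq\frac C{n\ln n}.
\]
The upper bound is attained by a design with two stages.
\end{thrm}

By Corollary \ref{c:main}, one round of adaptation thus divides the minimax risk by a factor of order at least $\sqrt{\ln n}$. The two sides of Theorem \ref{t:seq} match when $N$ is of order $\ln n$. They do not match for larger $N$.

\section{Conclusion}\label{s:conclu}

We have determined the best rates at which fixed designs can estimate the three covariance parameters, for all $N\geq C_0\ln n$. They are $n^{-1/2}(\ln n)^{-1/4}$ for the scale parameter and $n^{-1/2}$ for the two variances. The gain over $n^{-1/2}$ is asymptotic. We have not optimized the constants, and we do not claim that the codes are preferable at moderate sample sizes.

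Two questions remain open. One is the optimal rate when $N=o(\ln n)$. The other is whether sequential designs can do better than $(n\ln n)^{-1/2}$ when $N$ is much larger than $\ln n$.

\appendix

\section{Proofs for Section \ref{s:fisher}}

Fix $\theta_2,\theta_3$ and $x_1,\dots,x_n\in\R^D$. We write $t$ for $\theta_1$, and a dot for the derivative in $t$. For $t\geq0$, let
\[
K_t=\frac{\theta_2}{\theta_3}\big(e^{-t\|x_j-x_l\|^2}\big)_{j,l},\qquad A_t=\dot K_t .
\]
The matrix $K_t$ is positive semi-definite with trace $\nu$. Let $r_1,\dots,r_n\geq1$ be the eigenvalues of $I+K_t$, and let $a_{jl}$ be the entries of $A_t$ in a corresponding orthonormal eigenbasis. Since $R_\theta=\theta_3(I+K_t)$,
\begin{equation}\label{eq:F}
\I_{11}(t,\theta_2,\theta_3)=\frac12\sum_{j,l}\frac{|a_{jl}|^2}{r_jr_l}.
\end{equation}

\paragraph{The heat equation.} We equip the complex $n\times n$ matrices with the scalar product $\langle Z,Z'\rangle=\Tr(Z^*Z')$. For $k\leq D$, let $X_k$ be the diagonal matrix of the $k$-th coordinates of $x_1,\dots,x_n$, and set
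\[
\partial_kZ=\ii(X_kZ-ZX_k),\qquad \Delta=\sum_k\partial_k^2 .
\]
The map $\partial_k$ multiplies the entry $(j,l)$ by $\ii(x_j-x_l)_k$. It is skew-adjoint, satisfies the Leibniz rule and preserves Hermitian matrices. Moreover $\partial_kI=0$, $\Tr\Delta Z=0$, and
\[
\dot K=\Delta K,\qquad\dot A=\Delta A .
\]

\paragraph{The Kubo--Mori form.} For $u\in[0,1]$ and $P$ Hermitian, let
\[
\M_PZ=uPZ+(1-u)ZP,
\]
the dependence on $u$ being implicit. The operator $\M_P$ is self-adjoint. It is positive (semi-)definite when $P$ is. For $P>0$ with eigenvalues $p_j$, define
\[
Q(P,Z)=\int_0^1\langle Z,\M_P^{-1}Z\rangle\,du=\sum_{j,l}|Z_{jl}|^2\,\ell(p_j,p_l),
\]
where the entries are taken in an eigenbasis of $P$, and
\[
\ell(r,r')=\int_0^1\frac{du}{ur+(1-u)r'}=\frac{\ln r-\ln r'}{r-r'},\qquad \ell(r,r)=\frac1r .
\]
The function $\ell$ is decreasing in each variable and homogeneous of degree $-1$. The formula
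\[
\langle Z,\M_P^{-1}Z\rangle=\sup_{Z'}\big(2\re\langle Z',Z\rangle-\langle Z',\M_PZ'\rangle\big)
\]
shows that $Q$ is jointly convex in $(P,Z)$ and nonincreasing in $P$. It is also unchanged when $P$ and $Z$ are conjugated by the same unitary matrix.

In an eigenbasis of $P$, the entries of $\partial_kf(P)$ are $\ii(X_k)_{jl}(f(p_l)-f(p_j))$. Therefore
\begin{equation}\label{eq:bruijn}
\D(P):=\sum_kQ(P,\partial_kP)=\sum_k\langle\partial_k\ln P,\partial_kP\rangle=-\Tr(\ln P\,\Delta P).
\end{equation}
Finally, let $\phi(x)=(1+x)\ln(1+x)-x$. For $x\geq0$ we have $\phi'(x)=\ln(1+x)$ and $0\leq\phi(x)\leq x\ln(1+x)$.

\subsection{Lemmas}

\begin{lm}\label{l:KM}
For all $t>0$, $\;Q(I+K_t,A_t)\leq t^{-2}\,\nu\ln(1+\nu)$.
\end{lm}

\begin{proof}
Let $0\leq s<t$ and $\eta=\sqrt{2(t-s)}$. For $g\sim\mathcal N(0,I_D)$, set
\[
U=\exp\Big(\ii\eta\sum_kg_kX_k\Big),\qquad Z=\frac1\eta\sum_kg_k\,\partial_kK_s .
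\]
Conjugation by the unitary matrix $U$ multiplies the entry $(j,l)$ by $e^{\ii\eta g\cdot v}$, where $v=x_j-x_l$. Since $\E e^{\ii\eta g\cdot v}=e^{-(t-s)\|v\|^2}$ and $\E g_ke^{\ii\eta g\cdot v}=\ii\eta v_ke^{-(t-s)\|v\|^2}$, we obtain
\[
\E\,U(I+K_s)U^*=I+K_t,\qquad\E\,UZU^*=A_t .
\]
Jensen's inequality and unitary invariance give
\[
Q(I+K_t,A_t)\leq\E\,Q(I+K_s,Z)=\frac{\D(I+K_s)}{2(t-s)} .
\]
By \eqref{eq:bruijn}, $\D(I+K_s)=-\frac d{ds}\Tr\phi(K_s)$. We multiply by $2(t-s)$ and integrate over $s\in[0,t]$, which yields
\[
t^2Q(I+K_t,A_t)\leq\Tr\phi(K_0)-\Tr\phi(K_t)\leq\phi(\nu).
\]
The last step uses that $K_0$ has rank one and trace $\nu$.
\end{proof}

The next lemma is the main step. It bounds the part of the Kubo--Mori form carried by the eigenvalues below a given level. For $L>0$, let
\[
Q_L(t)=\sum_{j,l:\ r_j,r_l\leq e^L}|a_{jl}|^2\,\ell(r_j,r_l).
\]

\begin{lm}\label{l:trunc}
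For all $a,L>0$, $\displaystyle\int_a^\infty Q_L(t)\,dt\leq\frac8a\sqrt{1+L}\;\nu\sqrt{\ln(1+\nu)}$.
\end{lm}

\begin{proof}
Fix $b>a$ and $\Lambda=e^L-1$. Define the time-dependent matrices
\[
G=(\Lambda I+K)^{-1},\qquad B=\Lambda KG=\Lambda I-\Lambda^2G,\qquad P=I+K+B .
\]
We have $0\leq B\leq K$ and $B\leq\Lambda I$.
\medskip

\noindent\underline{Step 1:} The equation satisfied by $B$.\\
We have $\dot G=-GAG$, $\partial_kG=-G(\partial_kK)G$ and
\[
\partial_k^2G=2G(\partial_kK)G(\partial_kK)G-G(\partial_k^2K)G .
\]
Hence
\begin{equation}\label{eq:source}
\dot B=\Delta B+W,\qquad W=2\Lambda^2\sum_kG(\partial_kK)G(\partial_kK)G\geq0,
\end{equation}
and also $\dot P=\Delta P+W$. Taking traces gives
\[
\int_a^b\Tr W\,dt=\Tr B_b-\Tr B_a\leq\nu .
\]
By \eqref{eq:bruijn} and \eqref{eq:source},
\[
\frac d{dt}\Tr\phi(B)=-\D(I+B)+\Tr\big(W\ln(I+B)\big).
\]
Since $\ln(I+B)\leq LI$ and $0\leq\phi(B)\leq LB$, it follows that
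\[
\int_a^b\D(I+B)\,dt\leq L\Tr B_a+L(\Tr B_b-\Tr B_a)\leq L\nu .
\]
As $P\geq I+B$, we have $\sum_kQ(P,\partial_kB)\leq\D(I+B)$. Thus
\begin{equation}\label{eq:budget}
\int_a^b\Big(\sum_kQ(P,\partial_kB)+\Tr W\Big)dt\leq(1+L)\nu .
\end{equation}

\noindent\underline{Step 2:} A decreasing quantity.\\
Fix $u\in[0,1]$, and let $Z=\M_P^{-1}A$ and $\mathcal E_u=\langle A,Z\rangle\geq0$. Then
\[
\dot{\mathcal E}_u=2\re\langle\Delta A,Z\rangle-\langle Z,\M_{\Delta P}Z\rangle-\langle Z,\M_WZ\rangle .
\]
From $\partial_kA=\M_P\partial_kZ+\M_{\partial_kP}Z$ and skew-adjointness,
\[
2\re\langle\partial_k^2A,Z\rangle=-2\langle\partial_kZ,\M_P\partial_kZ\rangle-2\re\langle\partial_kZ,\M_{\partial_kP}Z\rangle .
\]
From $\M_{\partial_k^2P}Z=\partial_k(\M_{\partial_kP}Z)-\M_{\partial_kP}\partial_kZ$ and the self-adjointness of $\M_{\partial_kP}$,
\[
\langle Z,\M_{\partial_k^2P}Z\rangle=-2\re\langle\partial_kZ,\M_{\partial_kP}Z\rangle .
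\]
The mixed terms cancel, and we are left with
\begin{equation}\label{eq:diss}
-\dot{\mathcal E}_u=2\sum_k\langle\partial_kZ,\M_P\partial_kZ\rangle+\langle Z,\M_WZ\rangle .
\end{equation}
Moreover, by Lemma \ref{l:KM} and $P_a\geq I+K_a$,
\begin{equation}\label{eq:total}
\int_0^1\!\!\int_a^b(-\dot{\mathcal E}_u)\,dt\,du\leq Q(P_a,A_a)\leq a^{-2}\nu\ln(1+\nu).
\end{equation}

\noindent\underline{Step 3:} We test \eqref{eq:source} against $Z$.\\
Since $W=\M_WI$, we have
\[
\langle\dot B,Z\rangle=-\sum_k\langle\partial_kB,\partial_kZ\rangle+\langle I,\M_WZ\rangle .
\]
The Cauchy--Schwarz inequality and \eqref{eq:diss} give
\[
|\langle\dot B,Z\rangle|\leq\Big(\sum_k\langle\partial_kB,\M_P^{-1}\partial_kB\rangle+\Tr W\Big)^{1/2}(-\dot{\mathcal E}_u)^{1/2}.
\]
We integrate in $(u,t)$ and apply Cauchy--Schwarz again. By \eqref{eq:budget} and \eqref{eq:total},
\begin{equation}\label{eq:CS}
\int_a^b\!\!\int_0^1|\langle\dot B,Z\rangle|\,du\,dt\leq\frac1a\sqrt{1+L}\;\nu\sqrt{\ln(1+\nu)} .
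\end{equation}
It remains to identify the left side. We have $\dot B=\Lambda^2GAG$, and both $G$ and $P$ are functions of $K$. Let $\lambda_j=r_j-1$ be the eigenvalues of $K$. The corresponding eigenvalues of $P$ satisfy $p_j\leq2r_j$, and
\[
\int_0^1\langle\dot B,Z\rangle\,du=\sum_{j,l}\frac{\Lambda^2}{(\Lambda+\lambda_j)(\Lambda+\lambda_l)}\,|a_{jl}|^2\,\ell(p_j,p_l).
\]
All terms are nonnegative, and $\ell(p_j,p_l)\geq\ell(r_j,r_l)/2$. The fraction is at least $1/4$ when $r_j,r_l\leq e^L$. So the sum is at least $Q_L(t)/8$. We conclude by letting $b\to\infty$ in \eqref{eq:CS}.
\end{proof}

\subsection{Proof of Theorem \ref{t:fisher}}

\begin{proof}
For $r\geq r'\geq1$, we have
\begin{equation}\label{eq:elem}
rr'\ell(r,r')=\ell(1/r,1/r')\geq\ell(1/r,1)=\frac{r\ln r}{r-1}\geq\max(1,\ln r),
\end{equation}
where the fraction is $1$ at $r=1$. In particular $1/(rr')\leq\ell(r,r')$. Hence \eqref{eq:point} follows from \eqref{eq:F} and Lemma \ref{l:KM}.

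Inequality \eqref{eq:elem} also gives
\[
\frac1{2rr'}\leq\frac{\ell(r,r')}{1+\ln r}=\ell(r,r')\int_0^\infty\ind_{r\leq e^L}\,\frac{dL}{(1+L)^2}.
\]
By \eqref{eq:F}, $\I_{11}(t,\theta_2,\theta_3)\leq\int_0^\infty Q_L(t)(1+L)^{-2}dL$. We integrate in $t$ and use Lemma \ref{l:trunc}. Since $\int_0^\infty(1+L)^{-3/2}dL=2$, this proves \eqref{eq:int}.
\end{proof}

\section{Proofs for Section \ref{s:fixed}}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use three standard inequalities.

The first is the van Trees inequality \cite{GL} with the squared cosine prior on an interval $J$. This prior has density at most $2/|J|$ and Fisher information $4\pi^2/|J|^2$. In a smooth model with real parameter $t\in J$ and Fisher information $\mathcal F(t)$, every estimator $T$ therefore satisfies
\begin{equation}\label{eq:vT}
\sup_{t\in J}\E_t(T-t)^2\geq\Big(\frac2{|J|}\int_J\mathcal F(t)\,dt+\frac{4\pi^2}{|J|^2}\Big)^{-1}.
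\end{equation}
The second is the Cram\'er--Rao inequality: for a quadratic form $T$ in $y$ and $h\in\R^3$,
\begin{equation}\label{eq:CR}
(h\cdot\nabla_\theta\E_\theta T)^2\leq\V_\theta(T)\;h^T\I(\theta)h .
\end{equation}
The third is the Hanson--Wright inequality \cite{RV}: for a standard Gaussian vector $\xi$, a symmetric matrix $B$ and $x>0$,
\begin{equation}\label{eq:HW}
\PP\big(|\xi^TB\xi-\Tr B|\geq x\big)\leq2\exp\Big(-c\min\Big(\frac{x^2}{\|B\|_F^2},\frac x{\|B\|}\Big)\Big).
\end{equation}

We keep the notation of Section \ref{s:codes}. As $\theta$ ranges over $\Theta$, $p$ ranges over an interval $[p_-,p_+]\subset(0,1/2)$, and $c\leq dp/d\theta_1\leq1$.

\subsection{Lemmas}

\begin{lm}\label{l:code}
Let $p_0\in[p_-,p_+]$ and let $k\geq C$ be an integer. There are $m\leq Ck$, a set of $2^k$ points of $\F^m$, a quadratic form $T$ in the observations at these points and a polynomial $\psi$ such that, for all $\theta\in\Theta$,
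\[
\E_\theta T=\theta_3+\theta_2\psi(p),\qquad0\leq\psi(p)\leq C,\qquad\V_\theta(T)\leq C2^{-k},
\]
and $\psi'(p)\geq c\sqrt k$ if in addition $|p-p_0|\leq k^{-1/2}$.
\end{lm}

\begin{proof}
\underline{Step 1:} Choice of the length.\\
For an integer $m$, let $w=\lfloor p_0m\rfloor$ and $V(m)=\sum_{j\leq w}\binom mj$. Then $2^w\leq V(m)\leq2^m$ and
\[
V(m+1)\leq2V(m)+\binom m{w+1}\leq(2+1/p_-)V(m).
\]
We take the largest $m$ such that $V(m)\leq2^{k-2}$. Then $k-2\leq m\leq Ck$ and $2^k\leq CV(m)$.

Let $\bar p=(p_++1/2)/2$ and $\gamma=\bar p/(1-\bar p)<1$. For $1\leq j\leq\bar pm$ we have $\binom m{j-1}\leq\gamma\binom mj$. This gives $V(m)\leq C\binom mw$, and then
\[
2^k\binom mj^{-1}\leq
\begin{cases}
C\gamma^{j-w}&\text{if }w<j\leq\bar pm,\\
Ce^{-cm}&\text{if }\bar pm<j\leq m/2 .
\end{cases}
\]
By the symmetry of the binomial coefficients,
\begin{equation}\label{eq:binom}
\sum_{w<j<m-w}2^{k/2}\binom mj^{-1/2}\leq C,\qquad\text{and}\qquad2^{k-m}\leq Ce^{-cm}.
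\end{equation}
In the rest of the proof, sums over $j$ run over $w<j<m-w$.
\medskip

\noindent\underline{Step 2:} Choice of the code.\\
Let $G$ be a uniform random $k\times m$ matrix over $\F$. For $s\in\F^k$, set
\[
\rho_j(s)=2^k\binom mj^{-1}\#\{e\in\F^m:\ |e|=j,\ Ge=s\}.
\]
The vectors $Ge$, $e\neq0$, are uniform and pairwise independent. So $\rho_j(s)$ has mean $1$ and variance at most $2^k/\binom mj$. Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability on $\F^k$. By \eqref{eq:binom}, $\E\sum_j\|\rho_j-1\|_2\leq C$. Also, $G$ has rank less than $k$ with probability at most $2^{k-m}$, which is below $1/4$ for large $k$. By Markov's inequality we can fix $G$ of rank $k$ such that
\begin{equation}\label{eq:rho}
\sum_j\|\rho_j-1\|_2\leq C .
\end{equation}
Our points are the $2^k$ distinct vectors $G^Tv$, $v\in\F^k$. Let $y_v$ be the observation at $G^Tv$.
\medskip

\noindent\underline{Step 3:} The statistic.\\
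By \eqref{eq:walsh} in dimension $m$, the variables $z_s=2^{-k/2}\sum_v(-1)^{s\cdot v}y_v$ are independent centered Gaussians with variances $\theta_3+\theta_2\lambda_s$, where $\lambda_s=2^k\sum_{e:Ge=s}\mu_p(e)$. Define
\[
\mathcal S=\F^k\setminus\{Ge:\ |e|\leq w\text{ or }|e|\geq m-w\},\qquad T=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}z_s^2 .
\]
We have $|\mathcal S|\geq2^k-2V(m)\geq2^{k-1}$. Write $b_{m,j}(p)=\binom mjp^j(1-p)^{m-j}$. For $s\in\mathcal S$,
\[
\lambda_s=\sum_jb_{m,j}(p)\rho_j(s).
\]
By \eqref{eq:rho}, $\|\lambda\ind_{\mathcal S}\|_2\leq C$. Hence
\[
\V_\theta(T)=\frac2{|\mathcal S|^2}\sum_{s\in\mathcal S}(\theta_3+\theta_2\lambda_s)^2\leq C2^{-k}.
\]
Further, $\E_\theta T=\theta_3+\theta_2\psi(p)$, where $\psi(p)\in[0,C]$ is the average of $\lambda_s$ over $\mathcal S$. If $\eta_j$ is the average of $\rho_j-1$ over $\mathcal S$, then
\[
\psi(p)=\sum_jb_{m,j}(p)(1+\eta_j),\qquad\sum_j|\eta_j|\leq\sqrt2\sum_j\|\rho_j-1\|_2\leq C .
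\]

\noindent\underline{Step 4:} The slope.\\
We have $b_{m,j}(p)=\frac1{2\pi}\int_{-\pi}^\pi(1-p+pe^{\ii x})^me^{-\ii jx}dx$, and $|1-p+pe^{\ii x}|\leq e^{-cx^2}$ on $[-\pi,\pi]$. Differentiating in $p$ gives
\[
|b_{m,j}'(p)|\leq m\int_{-\pi}^\pi|x|e^{-c(m-1)x^2}dx\leq C .
\]
Also $b'_{m,j}=m(b_{m-1,j-1}-b_{m-1,j})$, so that $\sum_jb'_{m,j}$ telescopes. We obtain
\[
\psi'(p)\geq m\,b_{m-1,w}(p)-m\,b_{m-1,m-w-1}(p)-C .
\]
If $|p-p_0|\leq k^{-1/2}$, then $|w-mp|\leq C\sqrt m$, and Stirling's formula gives $b_{m-1,w}(p)\geq c/\sqrt m$. Since $m-w-1\geq(m-1)/2$, Hoeffding's inequality gives $b_{m-1,m-w-1}(p)\leq e^{-cm}$. Hence $\psi'(p)\geq c\sqrt m-C$, which proves the claim for large $k$.
\end{proof}

\begin{lm}\label{l:pilot}
For $n\geq C$, there is a set $\mathcal P_n$ of at most $n/4$ points in a cube of dimension at most $C\ln n$ with the following properties, for all $\theta\in\Theta$.
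\begin{enumerate}
\item[(i)] Every design containing an isometric copy of $\mathcal P_n$ satisfies $\I(\theta)\geq cnI_3$.
\item[(ii)] An estimator $\widetilde\theta\in\Theta$, based on the observations on $\mathcal P_n$, satisfies $\PP_\theta(\|\widetilde\theta-\theta\|\geq\delta)\leq Ce^{-cn\delta^2}$ for $0<\delta\leq1$.
\end{enumerate}
\end{lm}

\begin{proof}
Choose $m\leq C\ln n$ such that $e^{m/8}\geq n$ and $nq^{m/4}\leq1$ on $\Theta$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\F^m$. We can thus choose greedily $n_0=\lfloor n/12\rfloor$ words at mutual Hamming distances at least $m/4$. We form $\mathcal P_n$ by appending $00$, $10$ and $11$ to each word. Let $y_{i,0},y_{i,1},y_{i,2}$ be the three observations for the $i$-th word.

The covariance matrix of these observations has row sums at most $4\theta_2+\theta_3$, so its norm is bounded. Therefore each of the statistics
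\[
T_j=\frac1{n_0}\sum_{i=1}^{n_0}y_{i,0}\,y_{i,j},\qquad j=0,1,2,
\]
can be written $\xi^TB\xi$, with $\xi$ standard Gaussian, $\|B\|\leq C/n$ and $\|B\|_F^2\leq C/n$. In particular $\V_\theta(T_j)\leq C/n$. The vector of their means is
\[
g(\theta)=(g_0,g_1,g_2)=(\theta_2+\theta_3,\ \theta_2q,\ \theta_2q^2).
\]
It has the smooth inverse $q=g_2/g_1$, $\theta_2=g_1^2/g_2$, $\theta_3=g_0-\theta_2$. Hence, on $\Theta$, we have $\|g(\theta)-g(\theta')\|\geq c\|\theta-\theta'\|$ and $\max_j|h\cdot\nabla g_j|\geq c\|h\|$. Now (i) follows from \eqref{eq:CR}. For (ii), let $\widetilde\theta$ minimize $\|g(\cdot)-(T_0,T_1,T_2)\|$ over $\Theta$. Then $\|\widetilde\theta-\theta\|\leq C\max_j|T_j-\E_\theta T_j|$, and we apply \eqref{eq:HW}.
\end{proof}

\begin{lm}\label{l:mle}
Consider a design of $n$ points of $\F^M$, with $M\leq C\ln n$, which contains an isometric copy of $\mathcal P_n$. For $n$ large enough and all $\theta^*\in\Theta$,
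\[
\E_{\theta^*}\big[(\widehat\theta-\theta^*)^T\I(\theta^*)(\widehat\theta-\theta^*)\big]\leq C .
\]
\end{lm}

\begin{proof}
We write $h=\widehat\theta-\theta^*$ and $\I=\I(\theta^*)$. The letter $\omega$ stands for any quantity of the form $C(\ln n)^C$.
\medskip

\noindent\underline{Step 1:} Derivatives of the likelihood.\\
By \eqref{eq:walsh}, $R_\theta=\theta_3I+\sum_e\theta_2\mu_p(e)\chi_e\chi_e^T$, where the vectors $\chi_e$ do not depend on $\theta$. The derivatives of order at most $3$ of each coefficient are bounded by $CM^3$ times this coefficient. Hence, for multi-indices with $1\leq|\alpha|\leq3$,
\[
\Big\|R_\theta^{-1/2}\frac{\partial^{|\alpha|}R_\theta}{\partial\theta^\alpha}R_\theta^{-1/2}\Big\|\leq\omega .
\]
It follows that $\|\I\|\leq\omega n$, and that each derivative of $\LL$ of order $1$, $2$ or $3$ has the form
\[
\Tr A_\theta+y^TR_\theta^{-1/2}B_\theta R_\theta^{-1/2}y,\qquad\|A_\theta\|+\|B_\theta\|\leq\omega,
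\]
with deterministic matrices $A_\theta,B_\theta$. We have $R_\theta\geq\theta_{3,\min}I$, and $\max_iy_i^2\leq C\ln n$ with probability at least $1-n^{-2}$. The Hessian $\nabla^2\LL(\theta^*)$ has mean $2\I$, and \eqref{eq:HW} applies to its entries. Thus, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:good}
\max_{1\leq|\alpha|\leq3}\ \sup_\Theta\Big|\frac{\partial^{|\alpha|}\LL}{\partial\theta^\alpha}\Big|\leq\omega n,\qquad
\|\nabla^2\LL(\theta^*)-2\I\|\leq\omega\sqrt n .
\end{equation}

\noindent\underline{Step 2:} Localization.\\
Let $\delta=n^{-2/5}$ and let $\theta\in\Theta$ satisfy $\|\theta-\theta^*\|\geq2\delta$. On the event $\Omega_\theta=\{\LL(\theta)\leq\LL(\theta^*)+2\}$ we have $d\PP_{\theta^*}/d\PP_\theta\leq3$. By Lemma \ref{l:pilot}(ii),
\[
\PP_{\theta^*}(\Omega_\theta)\leq\PP_{\theta^*}(\|\widetilde\theta-\theta^*\|\geq\delta)+3\,\PP_\theta(\|\widetilde\theta-\theta\|\geq\delta)\leq Ce^{-cn^{1/5}} .
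\]
Take an $n^{-2}$-net of $\Theta$ with at most $Cn^6$ points. With probability at least $1-Cn^{-2}$, \eqref{eq:good} holds and $\Omega_\theta$ fails for every net point at distance at least $2\delta$ from $\theta^*$. Call this event $\Omega$. On $\Omega$, the net point $\theta$ closest to $\widehat\theta$ satisfies $\LL(\theta)\leq\LL(\widehat\theta)+\omega/n\leq\LL(\theta^*)+2$. Hence $\|h\|\leq3\delta$.
\medskip

\noindent\underline{Step 3:} Expansion.\\
The vector $\zeta=\nabla\LL(\theta^*)$ is centered with covariance $4\I$. Since $\Theta$ is convex, Taylor's formula gives on $\Omega$
\[
0\geq\LL(\widehat\theta)-\LL(\theta^*)\geq\zeta\cdot h+h^T\I h-\omega(\sqrt n\,\delta^2+n\delta^3).
\]
The error term tends to $0$, and $|\zeta\cdot h|\leq\frac12\zeta^T\I^{-1}\zeta+\frac12h^T\I h$. So $h^T\I h\leq\zeta^T\I^{-1}\zeta+1$ on $\Omega$, and the right side has mean $13$. Outside $\Omega$ we use $h^T\I h\leq\omega n$, which contributes at most $\omega/n$ to the expectation.
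\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\begin{proof}
Fix $\theta_2$ and $\theta_3$. By Theorem \ref{t:fisher}, every design satisfies
\[
\frac1{|J|}\int_J\I_{11}(t,\theta_2,\theta_3)\,dt\leq C\min\Big(n\ln n,\frac{n\sqrt{\ln n}}{|J|}\Big)\leq\frac C{v_n(J)} .
\]
Since $|J|\geq(n\ln n)^{-1/2}$, the quantity $|J|^{-2}$ is at most the same minimum. The first bound follows from \eqref{eq:vT}. For $j=2,3$, we apply \eqref{eq:vT} on $[\theta_{j,\min},\theta_{j,\max}]$ and use \eqref{eq:easy}. For a random design, the information of $(\Sigma,y)$ is the average over $\Sigma$ of the information of $y$, so the same bounds hold.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

\begin{proof}
Let
\[
b=1+\big\lfloor|J|\sqrt{\log_2n}\big\rfloor,\qquad k=\Big\lfloor\log_2\frac n{2b}\Big\rfloor .
\]
For large $n$ we have $c\ln n\leq k\leq\log_2n$ and $k2^k\geq c/v_n(J)$. When $\theta_1$ ranges over $J$, $p$ ranges over an interval of length at most $|J|\leq bk^{-1/2}$. Choose $p_1,\dots,p_b$ in this interval so that each of its points is within $k^{-1/2}$ of one of them.

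Take the $b$ sets given by Lemma \ref{l:code} for $p_1,\dots,p_b$, together with $\mathcal P_n$. They have at most $3n/4$ points in total. Pad all words with zeros to a common length, and append to each set its own label of $\lceil\log_2n\rceil$ bits. The sets become disjoint, and the distances within each set are unchanged. They lie in a cube $\F^M$ with $\log_2n\leq M\leq C\ln n$. Add arbitrary points of this cube to reach $n$ distinct points. For $C_0$ large enough we have $2M\leq N$, so this defines a design in $S_N$.

Let $\theta\in\Theta_J$ and $h\in\R^3$. Apply \eqref{eq:CR} to the statistic $T$ of a set with $|p-p_i|\leq k^{-1/2}$. This only involves the law of the observations on that set, so no independence between the sets is needed. We get
\[
2^k\Big(\theta_2\psi'(p)\frac{dp}{d\theta_1}h_1+\psi(p)h_2+h_3\Big)^2\leq C\,h^T\I(\theta)h .
\]
Since $\psi'(p)\geq c\sqrt k$, $\psi(p)\leq C$ and $2^k\leq n$, it follows that
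\[
k2^kh_1^2\leq C\,h^T\I(\theta)h+Cn\|h\|^2 .
\]
By Lemma \ref{l:pilot}(i), $n\|h\|^2\leq C\,h^T\I(\theta)h$. Therefore
\[
\frac{h_1^2}{v_n(J)}+n\|h\|^2\leq C\,h^T\I(\theta)h .
\]
The choice $h=(1,0,0)$ gives the bound on $\I_{11}$. The choice $h=\widehat\theta-\theta$ and Lemma \ref{l:mle} give the two risk bounds.
\end{proof}

\section{Proofs for Section \ref{s:seq}}

\subsection{Proof of Proposition \ref{p:seq}}

\begin{proof}
We may condition on the random seed. Write $t=\theta_1$, and let $K=(e^{-td(\sigma,\sigma')})_{\sigma,\sigma'\in S_N}$ now be the correlation matrix of the whole field. It is positive definite by \cite[Proposition 1]{BBGL}. Let $(e_\sigma)$ be the canonical basis of $\R^{S_N}$.
\medskip

\noindent\underline{Step 1:} Reduction to one point.\\
Set $\xi=(\theta_2K)^{-1/2}Y$ and $H=K^{-1/2}\dot KK^{-1/2}$. The score of $Y$ for the parameter $t$ is $\mathsf s=\frac12(\xi^TH\xi-\Tr H)$, and its variance is $\frac12\Tr H^2$.

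The density of $y$ given $Y$ is proportional to $\exp(-\sum_i(y_i-Y(\sigma_i))^2/(2\theta_3))$, where the $\sigma_i$ are functions of $y$. It does not depend on $t$, so the score of $y$ is $\E(\mathsf s\mid y)$. The same formula shows that, given $y$, the vector $\xi$ is Gaussian with covariance
\[
\Gamma=(I+\Phi)^{-1},\qquad\Phi=\frac{\theta_2}{\theta_3}\sum_{i=1}^nK^{1/2}e_{\sigma_i}e_{\sigma_i}^TK^{1/2}.
\]
Let $\Pi=I-\Gamma$, so that $0\leq\Pi\leq\Phi$. Whatever the conditional mean of $\xi$,
\begin{align*}
\V(\mathsf s\mid y)\geq\tfrac12\Tr(H\Gamma H\Gamma)&=\tfrac12\Tr H^2-\Tr(H^2\Pi)+\tfrac12\Tr(H\Pi H\Pi)\\
&\geq\tfrac12\Tr H^2-\Tr(H^2\Phi).
\end{align*}
By the law of total variance, the Fisher information of $y$ is at most
\[
\E\Tr(H^2\Phi)=\frac{\theta_2}{\theta_3}\sum_{i=1}^n\E(\dot KK^{-1}\dot K)_{\sigma_i,\sigma_i}
=\frac{n\theta_2}{\theta_3}\,\sup_{v\neq0}\frac{(v^T\dot Ke_{\id})^2}{v^TKv}.
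\]
In the last equality we used that $d$ is right-invariant, so that $\dot KK^{-1}\dot K$ has a constant diagonal.
\medskip

\noindent\underline{Step 2:} A random partition.\\
We represent $K$ by random cells, in the manner of \cite{RR}. In this proof, let $q=e^{-t}$. Keep each feature in \eqref{eq:features} independently with probability $1-q$. Put two permutations in the same cell if they agree on all kept features. This has probability $K_{\sigma,\sigma'}$. Let $\mathcal C$ be the cell of the identity, and write $v(\mathcal C)=\sum_{\sigma\in\mathcal C}v_\sigma$. Then
\[
v^TKe_{\id}=\E\,v(\mathcal C),\qquad\E\,v(\mathcal C)^2\leq\E\sum_{\text{cells }\mathcal C'}v(\mathcal C')^2=v^TKv .
\]
Suppose that a rule, which does not depend on $t$, determines $\mathcal C$ by inspecting features one at a time to see whether they are kept. Let $\bar m$ be the mean number of inspections. The score in $t$ of the sequence of answers is a martingale, and each answer adds $q/(1-q)$ to its variance. By the Cauchy--Schwarz inequality,
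\[
(v^T\dot Ke_{\id})^2=\Big(\frac d{dt}\E\,v(\mathcal C)\Big)^2\leq\frac{q\,\bar m}{1-q}\;v^TKv .
\]
It now suffices to find a rule with $\bar m\leq2N/(1-q)^2$.
\medskip

\noindent\underline{Step 3:} The three distances.\\
For $d_H$, we inspect all $N$ features.

For $d_S$ and each $i$, we inspect $\ind_{\sigma(i)\leq j}$ for $j=i,i+1,\dots$ up to the first kept feature, if any. We do the same for $j=i-1,i-2,\dots$. This determines the interval to which $\mathcal C$ confines $\sigma(i)$, and $\bar m\leq2N/(1-q)$.

For $d_\tau$, the cell $\mathcal C$ is defined by $\sigma(i)<\sigma(j)$ for all kept pairs $i<j$. We go through the pairs by increasing $j-i$. We skip $(i,j)$ if $i$ and $j$ are already joined by an increasing path of inspected kept pairs, and we inspect it otherwise. Once a kept pair has been treated, its ends are joined by such a path. So the answers determine $\mathcal C$. Moreover, $(i,j)$ is skipped whenever $(i,l)$ and $(l,j)$ are both kept for some $l$ with $i<l<j$. Hence
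\[
\bar m\leq\sum_{i<j}\big(1-(1-q)^2\big)^{j-i-1}\leq\frac N{(1-q)^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:seq}}

\begin{proof}
The lower bound follows from Proposition \ref{p:seq} and from \eqref{eq:vT} on $[\theta_{1,\min},\theta_{1,\max}]$.

For the upper bound, let $\delta=(\ln n)^{-1/2}$ and $t_i=\theta_{1,\min}+i\delta$. For $i\geq0$ with $t_i\leq\theta_{1,\max}$, set
\[
J_i=[t_{i-1},t_{i+2}]\cap[\theta_{1,\min},\theta_{1,\max}].
\]
In the first stage, we observe the field on $\mathcal P_n$ and compute the index $\hat\imath$ such that $\widetilde\theta_1\in[t_{\hat\imath},t_{\hat\imath+1})$. There remain $n'\geq3n/4$ observations. Let $\Sigma_i$ be the design of Theorem \ref{t:upper} for $n'$ and $J_i$. In the second stage, we observe the field on $\Sigma_{\hat\imath}$. We return the maximum likelihood estimator computed from the second stage alone.

Let $\widehat\theta^{(i)}$ be the estimator that the fixed design $\Sigma_i$ would give, with the same field and the same last $n'$ noise variables. Our estimator is $\widehat\theta^{(\hat\imath)}$. Define $i^*$ by $\theta_1\in[t_{i^*},t_{i^*+1})$. If $|\widetilde\theta_1-\theta_1|<\delta$, then $|\hat\imath-i^*|\leq1$. Also, $\theta_1\in J_i$ whenever $|i-i^*|\leq1$. By Theorem \ref{t:upper} and Lemma \ref{l:pilot}(ii),
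\[
\E_\theta\big(\widehat\theta^{(\hat\imath)}_1-\theta_1\big)^2\leq\sum_{|i-i^*|\leq1}\E_\theta\big(\widehat\theta^{(i)}_1-\theta_1\big)^2+Ce^{-cn/\ln n}\leq\frac C{n\ln n},
\]
because $|J_i|\leq3(\ln n)^{-1/2}$.
\end{proof}

\end{document}
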